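# Splitting the mixed equilibrium problem without multipliers: the exact threshold and the optimal rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines when, and how fast, a monotone mixed equilibrium problem can be solved from the separate resolvents of its two bifunctions, without assuming that a multiplier exists. The bifunctions live on a common bounded closed convex set. Their resolvents with parameter $h$ move its points by at most $\omega(h)$, where $\omega(h)/\sqrt h$ is nondecreasing and $\omega(h)/h$ is nonincreasing. In an infinite-dimensional Hilbert space, a deterministic method that uses only these resolvents and converges on all such problems exists if and only if $\int_0^1\omega(h)h^{-3/2}dh<\infty$. For sums of two convex functions the criterion is the weaker condition $\int_0^1\omega(h)^2h^{-2}dh<\infty$. When the relevant integral is finite, a superimposed iteration converges strongly to the minimum-norm solution. For every such $\omega$ we also find, up to absolute constants, the least worst-case error of these methods after a given number of evaluations, the set being known only through the resolvents.

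**Keywords:** Mixed equilibrium problem; Splitting method; Superimposed method; Resolvent; Minimum-norm solution; Oracle complexity.

**2020 Mathematics Subject Classification:** 47H05; 47J25; 65K15; 90C25; 90C60.

## 1 Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. Given monotone bifunctions $F,G:C\times C\to\mathbb R$, the mixed equilibrium problem asks for $x\in C$ with

$$F(x,y)+G(x,y)\ge0,\quad\forall y\in C.\tag{1.1}$$

Since the work of Blum and Oettli [4], this format has been a common language for variational inequalities, saddle point problems and convex programs. The minimization of $f+g$ corresponds to

$$F(x,y)=f(y)-f(x),\qquad G(x,y)=g(y)-g(x).\tag{1.2}$$

In 2005, Combettes and Hirstoaga [9] developed algorithms built on the resolvent $T_h^F$ of a bifunction. Later, Yao, Liou and Wong [21] superimposed resolvent and forward steps to find the minimum-norm common solution of a mixed equilibrium problem and a variational inclusion. Their scheme handles every ingredient separately except $F$ and $G$. It calls for the resolvent of $F+G$, whose evaluation is itself a mixed equilibrium problem.

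Splitting methods try to manage with $T_h^F$ and $T_h^G$ alone. Moudafi [14] studied ergodic schemes with vanishing parameters. Briceño-Arias [7] proved weak convergence of the Douglas–Rachford method [13] when some solution has a multiplier. This is guaranteed if $\operatorname{span}(C-C)$ is closed, but can fail in simple infinite-dimensional problems (Example 3.9).

Without multipliers, Kato and Masuda [12] obtained a product formula for convex functions. Ryu, Liu and Yin [17] proved convergence of averaged objective values for the Douglas–Rachford method in finite dimensions. On the negative side, Ryu [16] ruled out certain fixed-point splittings of three operators. For Lipschitz convex functions, where multipliers exist, Woodworth and Srebro [18] showed that $1/N$ is the optimal order after $N$ proximal steps.

These works leave open how much regularity makes splitting possible at all, and what is then the best rate. We answer both questions for bounded $C$, measuring regularity by

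$$\|y-T_h^Fy\|\le\omega(h),\qquad\|y-T_h^Gy\|\le\omega(h),\qquad\forall y\in C,\ h>0.\tag{1.3}$$

Such estimates underlie the interpolation classes of D. Brézis [5]. We assume that $\omega(h)/\sqrt h$ is nondecreasing and $\omega(h)/h$ is nonincreasing. Put

$$\Delta_1(h)=\frac14\Big(\int_0^h\frac{\omega(s)}{s^{3/2}}\,ds\Big)^2,\qquad \Delta_2(h)=\frac12\int_0^h\frac{\omega(s)^2}{s^2}\,ds.\tag{1.4}$$

The index $i=1$ refers to general bifunctions and $i=2$ to the case (1.2). For deterministic methods that see the problem only through the two resolvents, with $H$ infinite-dimensional and $C$ in the unit ball, we prove the following.

- The least worst-case error after $2N$ evaluations is, up to absolute constants,
$$\varepsilon_i(N)=\inf_{h>0}\Big\{\Delta_i(h)+\frac{\omega(h)}{Nh}\Big\}.\tag{1.5}$$
The error is the Minty gap for $i=1$ and the objective error for $i=2$ (Theorem 3.5).
- A method converging on all problems of the class exists if and only if $\Delta_i$ is finite (Theorem 3.6). In that case superimposed methods converge strongly to the minimum-norm solution, also in the presence of the variational inclusion of [21] (Theorems 3.1 and 3.2).

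For $\omega(h)=h^\gamma$ with $1/2<\gamma\le1$, the optimal rate is $N^{-(2-1/\gamma)}$. At $\gamma=1/2$ no method always converges. Near this exponent, equilibrium problems are strictly harder than convex programs.

The proofs rest on two devices. Lemma 2.4 chains Yosida approximations along a segment, starting from a classical comparison of two parameters (cf. [6]). Lemma 3.3 constructs a switch spread over many scales. Its triangular matrix is a rank-one perturbation of Gossez's skew operator [10], and a matrix of this kind also appears in Yang's nonmaximal sums [20]. We also use the standard ergodic estimate for alternating directions [11], an alternating chain as in [2, 18], and the resisting oracle of [15].

## 2 Preliminaries

Both $F$ and $G$ are assumed to satisfy the following conditions. Then so does $F+G$.

(F1) $F(x,x)=0$ for all $x\in C$;

(F2) $F(x,y)+F(y,x)\le0$ for all $x,y\in C$;

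(F3) $\limsup_{t\to0^+}F(tz+(1-t)x,y)\le F(x,y)$ for all $x,y,z\in C$;

(F4) $F(x,\cdot)$ is convex and lower semicontinuous for each $x\in C$.

For $z,y\in C$ define

$$\partial F(z)=\{w\in H:F(z,x)\ge\langle w,x-z\rangle\ \ \forall x\in C\},\qquad F'(z;y-z)=\lim_{s\to0^+}\frac{F(z,z+s(y-z))}{s}.$$

Set $\partial F(z)=\emptyset$ off $C$. The limit exists in $[-\infty,\infty)$, and $w\in\partial F(z)$ if and only if $\langle w,y-z\rangle\le F'(z;y-z)$ for all $y\in C$. A *multiplier* at a solution $x$ of (1.1) is a vector $a\in\partial F(x)$ with $-a\in\partial G(x)$.

**Lemma 2.1.** ([1, 3, 9]) *The operator $\partial F$ is maximal monotone. Its resolvent $T_h^F=(I+h\partial F)^{-1}:H\to C$ is firmly nonexpansive, and $z=T_h^Fv$ is characterized by*
$$F(z,y)+\tfrac1h\langle y-z,z-v\rangle\ge0,\quad\forall y\in C.$$
*If $C$ is bounded, then $\partial F$ has a zero, and $T_h^F0$ converges strongly to its zero of minimum norm as $h\to\infty$.*

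We write $F_h=(I-T_h^F)/h$, so that $F_hy\in\partial F(T_h^Fy)$.

**Lemma 2.2.** ([19]) *Let $a_n\ge0$, $\alpha_n\in(0,1)$ and $\sum\alpha_n=\infty$. If $a_{n+1}\le(1-\alpha_n)a_n+o(\alpha_n)$, then $a_n\to0$.*

The next result is [21, Theorem 3.2], applied to the bifunctions $F+G$ and $0$.

**Lemma 2.3.** *Let $C$ be bounded. Let $A,B:C\to H$ be $\alpha$- and $\beta$-inverse strongly monotone, and let $R$ be maximal monotone with $\operatorname{dom}R\subset C$. Suppose that*
$$\Gamma=(\partial(F+G)+B)^{-1}0\cap(A+R)^{-1}0\ne\emptyset.$$
*Let $0<\lambda<2\alpha$ and $0<\mu<2\beta$. Let $\alpha_n\in(0,1-\frac\lambda{2\alpha})$ satisfy $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\alpha_{n+1}/\alpha_n\to1$. Put*
$$\Phi_n=(I-\mu B)(I+\lambda R)^{-1}((1-\alpha_n)I-\lambda A).$$
*Then $\Phi_n$ is $(1-\alpha_n)$-Lipschitz on $C$. For every $\tilde y_0\in C$, the sequence $\tilde y_{n+1}=T_\mu^{F+G}\Phi_n\tilde y_n$ converges strongly to the point of $\Gamma$ of minimum norm.*

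A *modulus* is a continuous function $\omega:(0,\infty)\to(0,\infty)$ such that $\omega(h)/\sqrt h$ is nondecreasing and $\omega(h)/h$ is nonincreasing. Since $\omega(s)\ge s\omega(h)/h$ for $s\le h$, we have

$$\omega(h)^2/h\le2\Delta_i(h),\quad i=1,2.\tag{2.1}$$

Let $\mathcal P_1(\omega)$ be the class of triples $(C,F,G)$ satisfying (F1)–(F4) and (1.3), with $C$ in the closed unit ball. Any bounded set can be brought into that ball by a dilation. Let $\mathcal P_2(\omega)$ consist of those triples that have the form (1.2), and extend $f,g$ by $+\infty$ off $C$. The errors are

$$\operatorname{err}_1(x)=\sup\{\langle w,x-z\rangle:w\in\partial(F+G)(z)\},\qquad \operatorname{err}_2(x)=(f+g)(x)-\min(f+g).$$

Each is nonnegative and vanishes exactly at the solutions of (1.1). In the case (1.2), $\operatorname{err}_1\le\operatorname{err}_2$.

A *splitting method* is a deterministic procedure that submits queries $(h,v)\in(0,\infty)\times H$ and receives, at its choice, $T_h^Fv$ or $T_h^Gv$. Its queries and outputs may be arbitrary functions of $\omega$, $i$ and the earlier answers. Each output is produced after finitely many queries. Define

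$$\mathcal E_i(N)=\inf_{\text{methods}}\ \sup_{\mathcal P_i(\omega)}\operatorname{err}_i(\text{output}),$$

where the infimum is over methods that return one point after at most $2N$ queries.

The next lemma shows that the bounded vector $F_hy$ belongs to an enlargement of $\partial F$ at $y$ in the sense of [8]. It is our substitute for a multiplier.

**Lemma 2.4.** *Let $(C,F,G)\in\mathcal P_i(\omega)$ with $\Delta_i$ finite. Then*
$$F'(z;y-z)\le\langle F_hy,y-z\rangle+\Delta_i(h),\quad\forall y,z\in C,\ h>0.\tag{2.2}$$
*If $i=2$, the left side may be replaced by $f(y)-f(z)$. The same holds for $G$.*

*Proof.* **Step 1.** Let $i=1$. We show that

$$\langle F_hx-F_kx',x-x'\rangle\ge-\Delta_1(h),\quad\forall x,x'\in C,\ 0<k<h.\tag{2.3}$$

Put $a=F_hx$ and $a'=F_kx'$. Monotonicity at the points $x-ha$ and $x'-ka'$ gives

$$\langle a-a',x-x'\rangle\ge k\|a-a'\|^2+(h-k)\langle a-a',a\rangle\ge-\frac{(h-k)^2}{4k}\,\frac{\omega(h)^2}{h^2}.\tag{2.4}$$

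Take a partition $h=h_0>h_1>\dots>h_m=k$ and set

$$\delta_j=\frac{\omega(h_{j-1})}{h_{j-1}}\cdot\frac{h_{j-1}-h_j}{\sqrt{h_j}},\qquad S=\sum_{j=1}^m\delta_j.$$

Choose points $x=x_0,\dots,x_m=x'$ on the segment $[x,x']\subset C$ with $x_{j-1}-x_j=(\delta_j/S)(x-x')$. Applying (2.4) to consecutive points, we get

$$\langle F_{h_{j-1}}x_{j-1}-F_{h_j}x_j,\,x-x'\rangle\ge-\delta_jS/4.$$

Summation gives $\langle F_hx-F_kx',x-x'\rangle\ge-S^2/4$. As the mesh tends to zero, $S\to\int_k^h\omega(s)s^{-3/2}ds$. This proves (2.3).

**Step 2.** We deduce (2.2) for $i=1$. Let $x'=z+s(y-z)$ with $0<s<1$. By (F2) and Lemma 2.1,

$$F(z,T_k^Fx')\le\langle F_kx',T_k^Fx'-z\rangle\le\langle F_kx',x'-z\rangle=s\langle F_kx',y-z\rangle.$$

By (2.3) with $x=y$,

$$\langle F_kx',y-z\rangle\le\langle F_hy,y-z\rangle+\frac{\Delta_1(h)}{1-s}.$$

Now $T_k^Fx'\to x'$ as $k\to0^+$, by (1.3). Use (F4), divide by $s$, and let $s\to0^+$.

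**Step 3.** Let $i=2$, and put $f_s(y)=\min_x\{f(x)+\|x-y\|^2/(2s)\}$. The minimum is attained at $T_s^Fy$. Using this point as a competitor for $s'<s$, we obtain

$$f_{s'}(y)-f_s(y)\le\frac{\omega(s)^2}2\Big(\frac1{s'}-\frac1s\Big).$$

Summing over finer and finer partitions of $[k,h]$ yields $f(T_k^Fy)\le f_k(y)\le f_h(y)+\Delta_2(h)$. Hence $f(y)\le f_h(y)+\Delta_2(h)$ by lower semicontinuity. Finally,

$$f(z)\ge f(T_h^Fy)+\langle F_hy,z-T_h^Fy\rangle\ge f_h(y)+\langle F_hy,z-y\rangle,$$

and $F'(z;y-z)\le f(y)-f(z)$. □

**Lemma 2.5.** *Under the hypotheses of Lemma 2.4, let $a_n\in\partial F(p_n)$ and $b_n\in\partial G(q_n)$ for $1\le n\le N$. Let $\bar p,\bar q$ be the averages of the $p_n$ and the $q_n$. For $h>0$ put*
$$L(y)=\frac1N\sum_{n=1}^N\big(\langle a_n,p_n-y\rangle+\langle b_n,q_n-y\rangle\big)+\frac{\omega(h)}h\|\bar p-\bar q\|.$$
*Then, whenever $w\in\partial(F+G)(z)$,*
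$$\langle w,\bar p-z\rangle\le2L\Big(\frac{\bar p+z}2\Big)+8\Delta_i(h).\tag{2.5}$$
*If $i=2$, then also $(f+g)(\bar p)-(f+g)(y)\le L(y)+\Delta_2(h)$ for all $y\in C$.*

*Proof.* Put $y=(\bar p+z)/2$, so that $y-z=\bar p-y$. By (2.2) for $F$ and for $G$,

$$\tfrac12\langle w,\bar p-z\rangle\le F'(z;y-z)+G'(z;y-z)\le\langle F_hy+G_hy,\bar p-y\rangle+2\Delta_i(h).$$

Applying (2.2) with $p_n$ and $q_n$ in place of $z$ gives

$$\langle F_hy,p_n-y\rangle\le\langle a_n,p_n-y\rangle+\Delta_i(h),\qquad\langle G_hy,q_n-y\rangle\le\langle b_n,q_n-y\rangle+\Delta_i(h).$$

Average these inequalities and use $\|G_hy\|\le\omega(h)/h$ to obtain (2.5).

If $i=2$, convexity bounds $f(\bar p)+g(\bar q)-f(y)-g(y)$ by the first term of $L(y)$. Lemma 2.4 gives $g(\bar p)-g(\bar q)\le\frac{\omega(h)}h\|\bar p-\bar q\|+\Delta_2(h)$. Adding the two bounds proves the last assertion. □

## 3 Results

Fix a modulus $\omega$ and $i\in\{1,2\}$. For $h>0$, $t\in(0,1)$ and $v\in H$, consider the superimposed mapping

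$$S_{h,t,v}(x)=T_h^FT_h^G\big((1-t)x+tv\big).$$

It is a $(1-t)$-contraction of $H$ into $C$. Denote its fixed point by $x_{h,t,v}$.

**Theorem 3.1.** *Let $(C,F,G)\in\mathcal P_i(\omega)$ with $\Delta_i$ finite. Then*
$$\|x_{h,t,v}-T_{h/t}^{F+G}v\|^2\le\frac{12h}t\Delta_i(h)+\frac t2(1+\|v\|)^2.\tag{3.1}$$
*In particular, for $t=h\sqrt{\Delta_i(h)}$, the net $x_{h,t,0}$ converges strongly as $h\to0^+$ to the minimum-norm solution of (1.1).*

*Proof.* Write $\mu=h/t$, $x=x_{h,t,v}$, $z=T_\mu^{F+G}v$ and $q=T_h^G((1-t)x+tv)$. Set $a=(q-x)/h$ and $d=(v-x)/\mu$. Then

$$a\in\partial F(x),\qquad d-a\in\partial G(q),\qquad w:=(v-z)/\mu\in\partial(F+G)(z).$$

Since $q\in C$ and $x=T_h^Fq$, we have $\|x-q\|\le\omega(h)$. Lemma 2.5 with $N=1$, together with (2.1), yields

$$\langle w,x-z\rangle\le\langle d,x-z\rangle+2h\langle d-a,a\rangle+12\Delta_i(h).$$

Now $w-d=(x-z)/\mu$ and $\langle d-a,a\rangle\le\|d\|^2/4$. Therefore

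$$\|x-z\|^2\le12\mu\Delta_i(h)+\tfrac t2\|v-x\|^2,$$

which gives (3.1). For the stated choice of $t$, the right side of (3.1) tends to zero and $h/t\to\infty$. Lemma 2.1 completes the proof. □

This estimate removes the joint resolvent from the method of [21].

**Theorem 3.2.** *Let $(C,F,G)\in\mathcal P_i(\omega)$ with $\Delta_i$ finite, and assume the hypotheses of Lemma 2.3. Choose $h_n\in(0,\mu)$ and integers $k_n\ge1$ such that*

*(i) $\Delta_i(h_n)=o(\alpha_n^2)$;*

*(ii) $(1-h_n/\mu)^{k_n}=o(\alpha_n)$.*

*For $y_0\in C$ define*
$$v_n=\Phi_ny_n,\qquad y_{n+1}=\big(S_{h_n,\,h_n/\mu,\,v_n}\big)^{k_n}y_n.$$
*Then $\{y_n\}$ converges strongly to the point of $\Gamma$ of minimum norm.*

*Proof.* The vectors $v_n$ lie in the bounded set $(I-\mu B)C$. By (2.1), $h(\omega(\mu)/\mu)^2\le2\Delta_i(h)$ for $h\le\mu$. Hence (3.1) gives

$$\|y_{n+1}-T_\mu^{F+G}v_n\|\le2(1-h_n/\mu)^{k_n}+O\big(\sqrt{\Delta_i(h_n)}\big)=o(\alpha_n).$$

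With $\tilde y_n$ as in Lemma 2.3, it follows that

$$\|y_{n+1}-\tilde y_{n+1}\|\le(1-\alpha_n)\|y_n-\tilde y_n\|+o(\alpha_n).$$

Apply Lemmas 2.2 and 2.3. □

We turn to the lower bounds, and assume from now on that $H$ is infinite-dimensional. The construction uses a small box whose coordinates switch two given forces on and off. The bifunction $F$ drives these coordinates to one corner, and $G$ drives them to the opposite corner. Each force vanishes at the corresponding corner. For $F+G$ the coordinates rest in the middle, where both forces act.

Fix $s_0>0$ with $\omega(s_0)\le1/4$. With $\ell_{-1}=0$, put for $k\ge0$

$$s_k=4^{-k}s_0,\qquad\ell_k=\frac{\omega(s_k)}{s_k},\qquad d_k=\ell_k-\ell_{k-1}\ge0,\qquad r_k=s_kd_k,\qquad c_k=\sqrt{s_k}\,d_k.$$

The $d_k$ telescope, and $r_k\le\omega(s_k)\le\omega(h)\sqrt{s_k/h}$ when $s_k\le h$. Thus, for every $h>0$,

$$\sum_{s_k\ge h}d_k\le\frac{\omega(h)}h,\qquad\sum_{s_k<h}r_k\le2\omega(h),\qquad\sum_kr_k\le2\omega(s_0)\le\frac12.\tag{3.2}$$

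For a finite set $J\subset\{k:d_k>0\}$, let

$$W_1(J)=\Big(\sum_{k\in J}c_k\Big)^2,\qquad W_2(J)=\sum_{k\in J}c_k^2.$$

Since $\omega(s_k)/\sqrt{s_k}=\sum_{j\le k}2^{j-k}c_j$, Young's inequality bounds the $\ell^i$ norm of this sequence by $2\|(c_k)\|_{\ell^i}$. On $[s_{k+1},s_k]$ we have $\omega(s)/\sqrt s\le\omega(s_k)/\sqrt{s_k}$, and $\int ds/s=\log4$ over this interval. Since $(\log4)^2<3$ and $2\log4<3$, we conclude that

$$\Delta_i(s_0)\le3\sup_JW_i(J).\tag{3.3}$$

Let $D$ be a compact convex subset of a Euclidean space. Let $\varphi,\psi$ be affine functions with values in $[0,1]$ on $D$, and let $0<\theta\le W_i(J)/4$. Write $x=(u,z)$ for the points of $D\times Z$, where $Z=\prod_{k\in J}[0,r_k]$, and put $r=(r_k)_{k\in J}$. With $\chi(s)=\min\{1,\max\{0,s\}\}$, define

$$\tau(z)=\begin{cases}W_1(J)^{-1/2}\sum_{k\in J}z_k/\sqrt{s_k},&i=1,\\[2pt] W_2(J)^{-1}\sum_{k\in J}d_kz_k,&i=2,\end{cases}\qquad\sigma(x)=\chi\big(\varphi(u)+4\tau(z)-1\big).$$

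Then $\tau(0)=0$ and $\tau(r)=1$. Define a mapping $U=(U_D,(U_k)_{k\in J})$ by $U_D(x)=\theta\sigma(x)\nabla\varphi$ and

$$U_k(x)=\frac{4\theta}{W_i(J)}\times\begin{cases}\dfrac1{\sqrt{s_k}}\Big(\dfrac{z_k}{\sqrt{s_k}}+2\displaystyle\sum_{l\in J,\ l>k}\frac{z_l}{\sqrt{s_l}}\Big),&i=1,\\[8pt] \sigma(x)\,d_k,&i=2.\end{cases}$$

Let $\tilde\sigma,\tilde U$ be defined in the same way with $\psi$ in place of $\varphi$, and set

$$V(u,z)=\big(\tilde U_D(u,r-z),\,(-\tilde U_k(u,r-z))_{k\in J}\big).$$

For $i=1$, put $P(x,y)=\langle Ux,y-x\rangle$. For $i=2$, $U$ is the gradient of the convex function $\phi=\theta X(\varphi+4\tau-1)$, where $X'=\chi$, and we put $P(x,y)=\phi(y)-\phi(x)$. Define $Q$ from $V$ in the same way. We call $(P,Q)$ the *gate* with data $(J,\theta,\varphi,\psi)$.

**Lemma 3.3.** *A gate has the following properties. Parts (a) and (b) also hold for $Q$ and $V$, after the reflection $z\mapsto r-z$.*

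*(a) $P$ is continuous, satisfies (F1)–(F4), and $|P|\le5\theta$. Moreover, $P(x,y)\ge P'(x;y-x)=\langle Ux,y-x\rangle$.*

*(b) $U(u,0)=0$, and $U_k\ge0$ on $D\times Z$. If $z_k=0$ whenever $s_k<h$, then*
$$\sum_{k\in J,\ s_k\ge h}U_k(x)\le4\sum_{k\in J,\ s_k\ge h}d_k.$$

*(c) $(U+V)(u,r/2)=(\theta\nabla(\varphi+\psi),0)$. Furthermore, $(U+V)_D(x)=\theta\nabla(\varphi+\psi)$ at every $x=(u,z)$ such that*
$$\sum_{k\in J}(U_k+V_k)(x)\,(r_k/2-z_k)\ge0.\tag{3.4}$$

*Proof.* We use the identity

$$\sum_k\xi_k\Big(\xi_k+2\sum_{l>k}\xi_l\Big)=\Big(\sum_k\xi_k\Big)^2.\tag{3.5}$$

(a) For $i=2$, monotonicity follows from convexity. For $i=1$, let $\delta$ denote differences between two points. Since $\chi$ is nondecreasing and $1$-Lipschitz, $\delta\sigma\,(\delta\varphi+4\delta\tau)\ge(\delta\sigma)^2$. By (3.5),

$$\langle\delta U,\delta x\rangle=\theta\,\delta\sigma\,\delta\varphi+4\theta(\delta\tau)^2\ge\theta(\delta\sigma-2\delta\tau)^2\ge0.$$

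In both cases $0\le U_k$ and $\sum_kU_kr_k\le4\theta$. The $D$-component contributes at most $\theta$ to $|P|$, so $|P|\le5\theta$. The other assertions are immediate.

(b) We have $\sigma(u,0)=\chi(\varphi(u)-1)=0$, so $U(u,0)=0$. For $i=2$, the estimate follows from $U_k\le d_k$. For $i=1$, use $z_l/\sqrt{s_l}\le\sqrt{s_l}\,d_l$ and $\sum_{k\le l}s_k^{-1/2}\le2s_l^{-1/2}$, and interchange the two sums.

(c) Put $\sigma'=\tilde\sigma(u,r-z)$. If $\tau(z)\ge1/2$, then $\sigma(x)=1$. If $\tau(z)\le1/2$, then $\sigma'=1$. This gives the first assertion.

For $i=1$, the left side of (3.4) equals $-8\theta(\tau(z)-1/2)^2$ by (3.5), so $\tau(z)=1/2$. For $i=2$, it equals $4\theta(\sigma(x)-\sigma')(1/2-\tau(z))$. In either case (3.4) forces $\sigma(x)=\sigma'=1$. □

Next we combine gates. Let $\mathcal K\subset\{k:d_k>0\}$, and let $D$ lie in the ball of radius $1/2$. Put

$$C=D\times\prod_{k\in\mathcal K}[0,r_k].$$

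We embed this compact set linearly and isometrically in $H$. By (3.2), it lies in the unit ball. Let $\epsilon\in\{0,1\}$, and set $\Lambda(u,z)=\epsilon\sum_{k\in\mathcal K}z_k$.

**Lemma 3.4.** *Assume that $d_k\ge\epsilon$ for $k\in\mathcal K$. Let $(P_j,Q_j)$ be finitely or countably many gates on disjoint sets $J_j\subset\mathcal K$, with*
$$\sum_j\theta_j<\infty,\qquad\sum_j\theta_j\max\{\|\nabla\varphi_j\|,\|\nabla\psi_j\|\}\le\ell_0.\tag{3.6}$$
*Define $F$ and $G$ by*
$$100F(x,y)=\Lambda(y)-\Lambda(x)+\sum_jP_j(x,y),\qquad100G(x,y)=\Lambda(x)-\Lambda(y)+\sum_jQ_j(x,y).$$
*Then $F$ and $G$ are continuous, and $(C,F,G)\in\mathcal P_i(\omega)$.*

*Proof.* All the series converge uniformly. Hence $F$ and $G$ are continuous and satisfy (F1)–(F4), and for $i=2$ they have the form (1.2). We verify (1.3) for $F$. The proof for $G$ follows by reflection.

Given $y\in C$ and $h>0$, obtain $x\in C$ from $y$ by setting to zero the coordinates with $s_k<h$. Then $\|y-x\|\le2\omega(h)$ by (3.2). Define a vector $w$ as follows.

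- Its $D$-component is $\sum_jU_D^j(x)$.
- For $s_k\ge h$, its $k$-th component is $\epsilon+U_k^j(x)$ if $k\in J_j$, and $\epsilon$ if $k\in\mathcal K$ belongs to no gate.
- Its other components vanish.

The discarded components are nonnegative and occur where $x$ has coordinate $0$. Thus $w\in\partial(100F)(x)$ by Lemma 3.3(a).

If $h>s_0$, then $w=0$ by Lemma 3.3(b). If $h\le s_0$, then that lemma, (3.2) and (3.6) give

$$\|w\|\le\ell_0+5\sum_{s_k\ge h}d_k\le6\omega(h)/h.$$

Since $x=T_h^{100F}(x+hw)$, nonexpansiveness yields

$$\|y-T_h^{100F}y\|\le2\|y-x\|+h\|w\|\le10\omega(h).$$

Therefore $\|y-T_h^Fy\|=\|y-T_{h/100}^{100F}y\|\le10\omega(h/100)\le\omega(h)$. □

**Theorem 3.5.** *Let $H$ be infinite-dimensional, let $\omega$ be a modulus, and let $i\in\{1,2\}$. For every $N\ge1$,*
$$10^{-5}\,\varepsilon_i(N)\le\mathcal E_i(N)\le8\,\varepsilon_i(N),$$
*where $\varepsilon_i(N)$ is given by (1.5). In particular, $\mathcal E_i(N)=\infty$ for all $N$ if $\Delta_i$ is infinite. The upper bound holds in every Hilbert space.*

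*Proof.* **Step 1.** We prove the upper bound, for which we may assume that $\Delta_i$ is finite. Fix $h>0$ and put $\eta=h/\omega(h)$. Starting from $q_0=u_0=0$, run

$$p_n=T_\eta^F(q_{n-1}-u_{n-1}),\qquad q_n=T_\eta^G(p_n+u_{n-1}),\qquad u_n=u_{n-1}+p_n-q_n\tag{3.7}$$

for $1\le n\le N$, and return the average $\bar p$. We have

$$a_n=(q_{n-1}-q_n-u_n)/\eta\in\partial F(p_n),\qquad b_n=u_n/\eta\in\partial G(q_n).$$

Expanding the inner products gives

$$2\eta\big(\langle a_n,p_n-y\rangle+\langle b_n,q_n-y\rangle\big)=\|q_{n-1}-y\|^2-\|q_n-y\|^2+\|u_{n-1}\|^2-\|u_n\|^2-\|p_n-q_{n-1}\|^2.$$

Since $\bar p-\bar q=u_N/N$, the function $L$ of Lemma 2.5 satisfies

$$L(y)\le\frac{1-\|u_N\|^2+2\|u_N\|}{2\eta N}\le\frac{\omega(h)}{Nh},\quad\forall y\in C.$$

By that lemma,

$$\operatorname{err}_1(\bar p)\le\frac{2\omega(h)}{Nh}+8\Delta_1(h)\quad(i=1),\qquad\operatorname{err}_2(\bar p)\le\frac{\omega(h)}{Nh}+\Delta_2(h)\quad(i=2).\tag{3.8}$$

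Take the infimum over $h$.

**Step 2.** We construct the hard problems. Let $m=2N+1$ and $\rho=1/(2\sqrt m)$. For orthonormal vectors $e_1,\dots,e_m$ to be chosen later, put

$$D=\Big\{\rho\sum_{l=1}^m\zeta_le_l:1\ge\zeta_1\ge\dots\ge\zeta_m\ge0\Big\}.$$

With $\zeta_0=1$ and $0\le l<m$, define

$$\varphi=\sum_{l\text{ odd}}(\zeta_l-\zeta_{l+1}),\qquad\psi=\sum_{l\text{ even}}(\zeta_l-\zeta_{l+1}).$$

These functions take values in $[0,1]$ on $D$. Their gradients have norm at most $2m$, and $\varphi+\psi=1-\zeta_m$. Suppose that $s_0$, $J$ and $\theta>0$ satisfy

$$\omega(s_0)\le1/4,\qquad4\theta\le W_i(J),\qquad2m\theta\le\ell_0.\tag{3.9}$$

Lemma 3.4, with $\mathcal K=J$, $\epsilon=0$ and one gate, provides a problem in $\mathcal P_i(\omega)$.

**Step 3.** We show that if a query $v$ is orthogonal to $e_j,\dots,e_m$, then its answer has $\zeta_l=0$ for all $l>j$.

By Lemma 3.3(a), the $D$-component of $T_h^Fv$ minimizes $\frac12\|u-v\|^2+c\varphi(u)$ over $D$ for some $c\ge0$. Let $j'$ be the even number in $\{j-1,j\}$. Setting $\zeta_l=0$ for $l>j'$ preserves membership in $D$ and does not increase $\varphi$. It strictly decreases $\|u-v\|$ unless these coordinates already vanish. This proves the claim for $F$. For $G$, use $\psi$ and the odd number in $\{j-1,j\}$.

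**Step 4.** We show that (3.9) implies $\mathcal E_i(N)\ge\theta/100$.

Fix the subspace containing the box in advance, and run any method. We may assume that it makes exactly $2N$ queries. When it submits its $j$-th query, choose a unit vector $e_j$ orthogonal to the box, to $e_1,\dots,e_{j-1}$, and to the first $j$ query points. All later $e_l$ will also be orthogonal to these points. The coordinates of the answer are therefore determined, and by Step 3 the answer involves only $e_1,\dots,e_j$ and the box. So it does not depend on the later choices.

Finally, choose $e_m$ in the same way and also orthogonal to the output $x$. Let $\hat x$ be the point with $\zeta_1=\dots=\zeta_m=1$ and $z=r/2$. By Lemma 3.3(a) and (c),

$$w=-\frac\theta{100\rho}e_m\in\partial(F+G)(\hat x).$$

Thus $\operatorname{err}_i(x)\ge\langle w,x-\hat x\rangle=\theta/100$.

**Step 5.** We choose the parameters. Suppose first that $\Delta_i$ is finite. The continuous function $8N\Delta_i(h)-\omega(h)/h$ is negative for small $h$, and by (2.1) it is positive for large $h$. Let $s_0$ be one of its zeros. Then

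$$\ell_0=8N\Delta_i(s_0),\qquad\omega(s_0)\le\frac1{4N},\qquad\varepsilon_i(N)\le9\Delta_i(s_0),$$

where the middle inequality follows from (2.1). By (3.3), there is $J$ with $W_i(J)\ge\Delta_i(s_0)/4$. Then $\theta=\Delta_i(s_0)/16$ satisfies (3.9), and Step 4 gives $\mathcal E_i(N)\ge\varepsilon_i(N)/14400$.

If $\Delta_i$ is infinite, (3.3) allows the choice $\theta=\ell_0/(2m)$ for every small $s_0$. Moreover, $\ell_0\to\infty$ as $s_0\to0^+$, because $\omega(h)=O(h)$ would make $\Delta_i$ finite. Hence $\mathcal E_i(N)=\infty$. □

The absence of a uniform rate does not by itself exclude convergence on each individual problem. The next theorem shows that the two fail together.

**Theorem 3.6.** *Let $H$ be infinite-dimensional, let $\omega$ be a modulus, and let $i\in\{1,2\}$. The following are equivalent.*

*(i) $\Delta_i$ is finite.*

*(ii) $\mathcal E_i(N)\to0$.*

*(iii) Some splitting method converges strongly to the minimum-norm solution on every problem of $\mathcal P_i(\omega)$.*

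*(iv) Some splitting method converges weakly to a solution on every problem of $\mathcal P_i(\omega)$.*

*If (i) fails, then (iv) fails already for continuous bifunctions on one compact set $C$, which may be disclosed to the method.*

*Proof.* **Step 1.** Theorem 3.5 gives (i)$\Leftrightarrow$(ii), and (iii)$\Rightarrow$(iv) is clear. Assume (i). Take $h_n\to0^+$ with $t_n=h_n\sqrt{\Delta_i(h_n)}<1$, and integers $k_n$ with $(1-t_n)^{k_n}\to0$. By Theorem 3.1, the outputs $(S_{h_n,t_n,0})^{k_n}0$ establish (iii).

For the rest of the proof, suppose that $\Delta_i$ is infinite and that a method as in (iv) exists.

**Step 2.** We construct problems whose solutions alternate between two ends of an interval. Fix $s_0$ with $\omega(s_0)\le1/4$. Take

$$\mathcal K=\{k:d_k\ge1\},\qquad\epsilon=1,\qquad D=[0,1/2].$$

This fixes $C$. The numbers $c_k$ with $k\notin\mathcal K$ are at most $\sqrt{s_k}$ and so are summable. By (3.3), $W_i$ is therefore unbounded on the finite subsets of every tail of $\mathcal K$.

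Put $\kappa=\ell_0/4$, $\theta_1=\kappa/2$, and $\theta_j=3\kappa2^{-j}$ for $j\ge2$. Let $\varphi_j=\psi_j=2u$ for odd $j$, and $\varphi_j=\psi_j=1-2u$ for even $j$. Then (3.6) holds, and

$$\sum_{j=1}^m(-1)^{j-1}\theta_j=(-1)^{m-1}\kappa2^{-m}.$$

We shall choose disjoint sets $J_j\subset\mathcal K$ with $W_i(J_j)\ge4\theta_j$, starting from any admissible $J_1$. Let $\Pi_m$ be the problem of Lemma 3.4 with the first $m$ gates.

The terms $\Lambda$ cancel in $F+G$. Hence every solution $x=(u,z)$ of $\Pi_m$ satisfies

$$\sum_{j\le m}\langle(U^j+V^j)x,y-x\rangle\ge0,\quad\forall y\in C.$$

Varying only the coordinates in $J_j$ gives (3.4). By Lemma 3.3(c), $(U^j+V^j)_D(x)=4(-1)^{j-1}\theta_j$. Varying $u$ now shows that $u=0$ for odd $m$, and $u=1/2$ for even $m$.

**Step 3.** We choose the next gate where the method has not looked. Run the method on $\Pi_m$. By (iv), there is an index $n_m>n_{m-1}$, with $n_0=0$, such that the $u$-coordinate of the $n_m$-th output is below $1/8$ for odd $m$, and above $3/8$ for even $m$. Only finitely many queries $(h,v)$ precede this output.

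If $k\in\mathcal K$ lies outside the first $m$ gates, the $k$-th coordinates of $T_h^Fv$ and $T_h^Gv$ are the projections onto $[0,r_k]$ of

$$v_k-h/100\qquad\text{and}\qquad v_k+h/100,$$

respectively. Since $v_k\to0$ and $r_k\to0$, they equal $0$ and $r_k$ for all large $k$. Choose $K_m$ larger than all indices in $J_1,\dots,J_m$, and so large that this holds for every $k\ge K_m$ in $\mathcal K$ and all these queries. Then choose $J_{m+1}\subset\mathcal K\cap[K_m,\infty)$ with $W_i(J_{m+1})\ge4\theta_{m+1}$. All later gates also lie beyond $K_m$.

**Step 4.** Let $\Pi$ be the problem with all the gates. It belongs to $\mathcal P_i(\omega)$ by Lemma 3.4.

Let $x$ be an answer for $F$ given on $\Pi_m$ before the $n_m$-th output. For $j>m$, its coordinates in $J_j$ vanish. By Lemma 3.3(a) and (b),

$$P_j(x,y)\ge\langle U^jx,y-x\rangle=0,\quad\forall y\in C.$$

So $x$ also satisfies the resolvent inequality for $\Pi$. The same holds for the answers for $G$.

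By induction on the queries, the method produces the same $n_m$-th output on $\Pi$ as on $\Pi_m$, for every $m$. The $u$-coordinates of its outputs on $\Pi$ thus lie below $1/8$ and above $3/8$ infinitely often. This contradicts weak convergence. □

**Remark 3.7.** Evaluating (1.5) gives the following orders of $\mathcal E_i(N)$ as $N\to\infty$. Here $\omega_p(h)=\sqrt h\,\big(\log(e^{2p}+1/h)\big)^{-p}$, and the implied constants depend on $\gamma$ or $p$.

| Modulus | Equilibrium problems ($i=1$) | Convex programs ($i=2$) |
|---|---|---|
| $h^\gamma$, $1/2<\gamma\le1$ | $N^{-(2-1/\gamma)}$ | $N^{-(2-1/\gamma)}$ |
| $\omega_p$, $p>1$ | $(\log N)^{2-2p}$ | $(\log N)^{1-2p}$ |
| $\omega_p$, $1/2<p\le1$ | $\infty$ | $(\log N)^{1-2p}$ |
| $\omega_p$, $0\le p\le1/2$ | $\infty$ | $\infty$ |

In the third row, one method solves all the convex programs, while no method solves all the equilibrium problems.

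Condition (1.3) is often easy to check. Suppose that $F(x,y)\le M\|x-y\|^\nu$ with $0<\nu\le1$. For $z=T_h^Fy$, Lemma 2.1 gives $\|y-z\|^2\le hF(z,y)$. Hence $F$ satisfies (1.3) with $\omega(h)=(Mh)^{1/(2-\nu)}$. Two such bifunctions are therefore split at the rate $O(N^{-\nu})$.

**Remark 3.8.** The hard problems have continuous bifunctions on compact sets, so they also satisfy the conditions imposed on $F$ and $G$ in [21]. Averages of iterates are admissible outputs, so Theorem 3.6 applies to ergodic schemes as well. Our lower bounds do not address randomized methods or methods that read values of the bifunctions. In Theorem 3.5, unlike Theorem 3.6, the set $C$ is hidden from the method.

We close with a problem that has no multiplier and is covered by the positive results.

**Example 3.9.** Let $H=L^2(0,1)$ and $C=\{x:0\le x\le1\text{ a.e.}\}$. Define $F$ and $G$ by (1.2), where

$$f(x)=-2\int_0^1\sqrt{x(s)}\,ds,\qquad g(x)=\int_0^1s^{-3/4}x(s)\,ds.$$

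Pointwise minimization gives the unique solution $x^*(s)=s^{3/2}$. Since $0<x^*<1$ almost everywhere, a multiplier would have to equal $-s^{-3/4}$, which is not in $H$. So the convergence theorem of [7] does not apply.

For $y\in C$ and $z=T_h^Fy$, we have $0\le z-y\le h/\sqrt z$ pointwise. Since $z\ge z-y$, this gives $|z-y|\le h^{2/3}$. Also,

$$\|y-T_h^Gy\|^2\le\int_0^1\min\{1,hs^{-3/4}\}^2ds\le3h^{4/3}.$$

Thus the problem belongs to $\mathcal P_2(\omega)$ with $\omega(h)=\sqrt3\,h^{2/3}$ and $\Delta_2(h)=\frac92h^{1/3}$. By (3.1) and Lemma 2.1, the net $x_{h,t,0}$ with $t=h^{7/6}$ converges strongly to $x^*$ as $h\to0^+$. By (3.8) with the best $h$, method (3.7) has objective error at most $6/\sqrt N$.
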